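# The Second-Order Cost of Gaussian Differential Privacy in Geodesic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

At a fixed budget, Gaussian differential privacy (GDP) need only affect the covariance of a geodesic regression estimator at order $n^{-2}$. We determine the smallest possible coefficient. We construct a full-sample $\mu$-GDP estimator whose covariance equals that of nonprivate least squares plus a privacy term, with remainder $o(n^{-2})$. A second-order convolution theorem identifies every limit law that the privacy error of a GDP estimator can have. It implies that our mean squared error is optimal at this order among estimators with matching bias. For scalar targets and $\mu\le2$, we find the optimal noise and its variance in closed form. For vector targets, the coefficient is the value of a variational problem, which we evaluate up to a relative error of $1.2\times10^{-15}$ at $\mu=1$. We also find its exact exponential rate as $\mu\to\infty$. Gaussian noise is strictly suboptimal for every budget and every dimension.

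## 1 Introduction

Geodesic regression describes a manifold-valued response through a footpoint and one shooting vector per predictor (Fletcher, 2013). Kulkarni & Soto (2025) gave private point estimates for this model, and Jiang et al. (2026) developed private inference for Fréchet means. Anonymous (2026) obtained GDP inference for geodesic regression by applying one noisy Newton step to a held-out sample of size $n_2$. Their main result, Theorem 3, is a linear representation with remainder $o_p(n_2^{-1/2})$, a central limit theorem, and the expansion

$$
\mathrm{Cov}(\widehat\eta\mid\text{pilot})=A^{-1}\Big(\frac{J}{n_2}+\frac{4c_\psi^2}{\mu_\psi^2n_2^2}I\Big)A^{-1}+o_p(n_2^{-1}). \tag{1}
$$

Here $A$ is the population Hessian, $J$ the score covariance, $c_\psi$ a clipping level, and $\mu_\psi$ the budget spent on the score.

The privacy term in (1) is itself $o(n_2^{-1})$, so the expansion does not identify the cost of privacy. Nor does it say how small that cost could be. Both questions require an analysis at order $n^{-2}$. At this order, a difference in risk corresponds to a fixed number of extra observations, the *deficiency* of Hodges & Lehmann (1970). We give such an analysis in three parts.

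- **A sharper expansion.** We use all $n$ observations, need no pilot assumption, and reduce the covariance remainder to $o(n^{-2})$ relative to nonprivate least squares (Theorem 2).
- **A matching lower bound.** We characterize the possible limit laws of $n$ times the difference between a GDP estimator and least squares. The resulting risk bound equals the coefficient that our estimator attains (Theorem 3).
- **The value of the coefficient.** We solve the minimum-variance noise problem for $\mu$-GDP on the line when $\mu\le2$. In every dimension we give two-sided bounds and the exact large-$\mu$ exponent, and we show that Gaussian noise can be improved (Theorem 4).

The closest result on the law of the privacy error is due to Chen et al. (2026). For strongly convex empirical risks, they show that the GDP exponential mechanism has an asymptotically Gaussian error of order $1/(n\mu)$, which is the optimal rate. Avella-Medina et al. (2023) reach this rate up to logarithms by noisy optimization, and our preliminary stage uses their noisy Newton iteration. We obtain the optimal constant without assuming convexity, and we show that no Gaussian limit attains it.

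For unbiased estimation of a mean, Nikolov & Tang (2023) show that Gaussian noise shaped by an optimal enclosing ellipsoid is nearly optimal. Their lower bound under concentrated privacy carries the factor $(e^{\mu^2}-1)^{-1}$, which is about $0.019$ at $\mu=2$. Our corresponding factor under GDP exceeds $0.249$, against $0.25$ for Gaussian noise. We borrow their passage from directional variance bounds to ellipsoids. Our convolution theorem is a fixed-distribution counterpart of the worst-case reduction to additive noise in Bhaskara et al. (2012).

Optimal additive noise has been studied under pure privacy (Geng & Viswanath, 2016) and under $(\varepsilon,\delta)$-privacy (Dong et al., 2021; Wei et al., 2026). For trade-off functions, Awan & Vadhan (2023) introduced canonical noise distributions, and Awan & Ramasethu (2024) studied their concentration properties. The quantile recurrence in our Lemma 3 comes from this line of work. We are not aware of an earlier determination of the minimum variance under GDP.

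Section 2 describes the estimator, Section 3 states the results, and Section 4 discusses their limits. The appendices contain an example and all proofs.

## 2 Methodology

### 2.1 Geodesic regression and the influence set

Let $W_i=(X_i,Y_i)$, $i\le n$, be i.i.d. with law $P$ on $\mathbb R^{d_x}\times\mathcal M$, where $(\mathcal M,\rho)$ is a Riemannian manifold of dimension $d$. The parameter $\theta=(p,v_1,\dots,v_{d_x})$ determines $\gamma_\theta(x)=\mathrm{Exp}_p(\sum_jx_jv_j)$. In a public chart $\eta=\phi(\theta)\in\mathbb R^k$, with $k=d(1+d_x)$, put

$$
\ell(w,\eta)=\tfrac12\rho^2\{y,\gamma_{\phi^{-1}(\eta)}(x)\},\qquad \psi=\nabla_\eta\ell,\qquad H=\nabla^2_\eta\ell .
$$

Their sample averages are $L_n,\psi_n,H_n$. Let $K$ be a public working set, let $\eta_0$ minimize $L=\mathbb E\ell(W,\cdot)$ on $K$, and put $A=\mathbb EH(W,\eta_0)$.

The target is $\tau_0=g(\eta_0)\in\mathbb R^m$, where $g$ is a public $C^2$ map on a neighborhood of $K$. The identity gives the full parameter, as in (1). Other choices give a fitted response or a single coefficient. We use squared Euclidean loss, since any other quadratic loss can be absorbed into $g$. Fix a public compact convex set $\mathcal C\supset g(K)$ with $\tau_0$ in its interior. For the identity, take $\mathcal C=K$.

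The nonprivate benchmark is $T_n=g(\widehat\eta^{ls})$, where $\widehat\eta^{ls}$ is a measurable minimizer of $L_n$ on $K$. Its influence function and asymptotic covariance are

$$
\xi(w)=-Dg(\eta_0)A^{-1}\psi(w,\eta_0),\qquad V=\mathrm{Var}\,\xi(W).
$$

Write $\bar\xi_n=n^{-1}\sum_i\xi(W_i)$. The *influence set* $\mathcal I$ is the support of $\xi(W)$, and

$$S=\mathcal I-\mathcal I .$$

Throughout, $\mathbb B$ is the closed unit ball, and $Z$ is standard normal with density $\varphi$ and distribution function $\Phi$.

### 2.2 A full-sample private estimator

**Definition 1 (Gaussian differential privacy).** Two laws $P_0,P_1$ are *$\mu$-close* if $P_1(E)\le\Phi(\Phi^{-1}(P_0(E))+\mu)$ for every event $E$, and the same holds with the laws exchanged. A mechanism is $\mu$-GDP if its output laws are $\mu$-close whenever two datasets differ in one record.

We use three facts from Dong et al. (2022). Adding $N(0,\Delta^2I/\mu^2)$ to a statistic of sensitivity $\Delta$ is $\mu$-GDP. Squared budgets add under adaptive composition. Finally, two laws are $\mu$-close if and only if, in both orders,

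$$
P_1f\le e^\lambda P_0f+\delta_\mu(\lambda)\quad\text{for all }\lambda\ge0\text{ and all measurable }0\le f\le1, \tag{2}
$$

where $\delta_\mu(\lambda)=\Phi(\mu/2-\lambda/\mu)-e^\lambda\Phi(-\mu/2-\lambda/\mu)$.

**Definition 2 (admissible noise).** For a nonempty compact symmetric set $S\subset\mathbb R^m$, let $\mathcal N_\mu(S)$ consist of the laws of those $N$ for which $N$ and $N+s$ are $\mu$-close for all $s\in S$. Define

$$
\Gamma_\mu(S)=\min_{\mathcal N_\mu(S)}\mathbb E\|N\|^2,\qquad
\mathcal E(S)=\min\{\operatorname{tr}\Sigma:\ \Sigma\succeq ss^\top\text{ for all }s\in S\}.
$$

The *optimal rule* selects a minimizer of the first problem, which exists and has mean zero by Lemma 2. The *Gaussian rule* selects $N(0,\Sigma/\mu^2)$, where $\Sigma$ solves the second problem. This is the best admissible Gaussian law.

The estimator spends a vanishing share of the budget to locate $\widehat\eta^{ls}$ and learn $\mathcal I$. The remaining budget goes to one final update. Put $b=\lceil\log n\rceil$. To *release* a function $F$ with values in $\mathbb R^p$ means to output

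$$
\frac1n\sum_i\mathrm{clip}_{b\sqrt p}\{F(W_i)\}+N\Big(0,\Big\{\frac{2b\sqrt p\,(b+3)}{n\mu}\Big\}^2I_p\Big),
$$

where $\mathrm{clip}_c$ is projection onto $c\mathbb B$. Undefined derivatives are set to zero. We write $\Pi_E$ for a measurable nearest-point map onto a compact set $E$.

**Algorithm 1** (input: $n\ge2$ records, a budget $\mu$, and a noise rule).

1. Release the losses on a public $1/b$-net of $K$ with $O(b^k)$ points. Let $\eta^{(0)}$ be the point with the smallest released loss.
2. For $t=1,\dots,b$, release $(\psi,H)$ at $\eta^{(t-1)}$, obtaining $(\widetilde\psi,\widetilde H)$. Set $\eta^{(t)}=\Pi_K(\eta^{(t-1)}-\widetilde H^{-1}\widetilde\psi)$.
3. At $\widetilde\eta=\eta^{(b)}$, release $(H,\psi\psi^\top)$, obtaining $(\widetilde A,\widetilde M)$. Put $\widetilde\xi(w)=-Dg(\widetilde\eta)\widetilde A^{-1}\psi(w,\widetilde\eta)$.
4. Partition $[-b,b)^m$ into cubes of side $1/b$ and release the histogram of $\widetilde\xi$. Retain the cubes whose released frequency exceeds $n^{-1/2}$. Let $\widetilde{\mathcal I}$ be the closed $4/b$-neighborhood of their union, or $\{0\}$ if none is retained.
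5. Draw $N$ from the noise rule for the set $\widetilde S=\widetilde{\mathcal I}-\widetilde{\mathcal I}$ and the budget $\mu_n=\mu\sqrt{1-1/(b+3)}$.
6. Output
$$
\widehat\tau_n=\Pi_{\mathcal C}\Big[g(\widetilde\eta)+\frac1n\Big\{\sum_i\Pi_{\widetilde{\mathcal I}}\widetilde\xi(W_i)+N\Big\}\Big].
$$

The noisy matrices are invertible almost surely. Step 4 is a private variant of the support estimator of Devroye & Wise (1980).

### 2.3 Assumptions

The dimensions and the budget $\mu>0$ are fixed as $n\to\infty$.

**Assumption 1 (identifiability).** The set $K$ is compact and convex. The point $\eta_0$ lies in its interior and is the unique minimizer of $L$ on $K$, and $A\succ0$.

**Assumption 2 (smoothness).** For $w$ in the support of $P$, the loss is $C^3$ on $K$. The loss and its first three derivatives are bounded uniformly in $(w,\eta)$.

**Assumption 3 (thickness).** For all sufficiently small $t>0$, we have $\inf_{s\in\mathcal I}P(\|\xi(W)-s\|\le t)\ge e^{-1/(3t)}$.

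Assumptions 1–2 follow from Assumptions 1–4 of Anonymous (2026) when $K$ is compact, as it is in their pilot construction. The derivative bounds need not be known. Their assumptions on clipping levels, the pilot and the ridge are not needed.

Assumption 3 holds whenever the small-ball probabilities have a uniform polynomial lower bound. It is used only to attain the constant exactly. If it fails, replace $4/b$ in Step 4 by any fixed $t>0$. Theorem 2 then holds with $S+2t\mathbb B$ in place of $S$, and $\Gamma_\mu(S+2t\mathbb B)\to\Gamma_\mu(S)$ as $t\to0$.

Geometry enters the proofs only through these assumptions, so the results also apply to other smooth M-estimators.

## 3 Theoretical Results

### 3.1 Sensitivity and privacy

**Theorem 1 (GDP guarantee).** With either noise rule, the estimate $\widehat\tau_n$ and all releases in Algorithm 1 are jointly $\mu$-GDP. No assumption on the data is required.

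### 3.2 Second-order representation and covariance

Shrinkage can lower the risk at any one distribution, so second-order comparisons are traditionally made at equal bias (Efron, 1975). Call an estimator $\check\tau_n$ *bias-matched* if there is $\delta>0$ such that, for every bounded $f$ with $Pf=0$,

$$
\sup_{|t|\le1}\big\|\mathbb E_{P_{n,t}}(\check\tau_n-T_n)\big\|=O(n^{-3/2-\delta}),\qquad dP_{n,t}=(1+tf/\sqrt n)\,dP. \tag{3}
$$

For example, (3) holds if the two biases have the same $1/n$ term and locally uniform $O(n^{-2})$ remainders.

**Theorem 2 (second-order expansion).** Under Assumptions 1–3, Algorithm 1 satisfies

$$
\widehat\tau_n=T_n+\frac Nn+r_n,\qquad \mathbb E\|r_n\|^2=o(n^{-2}),\qquad r_n=O_p(n^{-2}\log^cn)
$$

for some constant $c$, and $N$ has mean zero given the data. With $\Sigma_n=\mathbb E NN^\top$,

$$
\mathrm{Cov}(\widehat\tau_n)=\mathrm{Cov}(T_n)+\frac{\Sigma_n}{n^2}+o(n^{-2}). \tag{4}
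$$

The estimator is bias-matched, and

$$
\lim_{n\to\infty}n^2\big\{\mathbb E\|\widehat\tau_n-\tau_0\|^2-\mathbb E\|T_n-\tau_0\|^2\big\}
=\lim_{n\to\infty}\operatorname{tr}\Sigma_n=
\begin{cases}\Gamma_\mu(S)&\text{(optimal rule)},\\ \mathcal E(S)/\mu^2&\text{(Gaussian rule)}.\end{cases} \tag{5}
$$

In particular, $\widehat\tau_n-\tau_0=\bar\xi_n+O_p(n^{-1})$ and $\sqrt n(\widehat\tau_n-\tau_0)\Rightarrow N(0,V)$.

**Corollary 1 (private Wald regions).** Put $B=Dg(\widetilde\eta)\widetilde A^{-1}$, let $\widetilde\Sigma$ be the covariance of the law used in Step 5, and set
$$\widehat V_n=\frac{B(\widetilde M+\widetilde M^\top)B^\top}{2n}+\frac{\widetilde\Sigma}{n^2}.$$
Under Assumptions 1–3, if $V\succ0$, then $(\widehat\tau_n-\tau_0)^\top\widehat V_n^{-1}(\widehat\tau_n-\tau_0)\Rightarrow\chi^2_m$.

When $g$ is the identity, the delta method then gives regions for any number of fitted responses at no further privacy cost.

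### 3.3 A convolution theorem and the efficiency bound

Define

$$
v(\mu)=\mu^{-2}\,\mathbb E\,\mathrm{Var}(Z\mid Z\bmod\mu).
$$

**Theorem 3 (optimality).** Let Assumptions 1–2 hold, and let $\check\tau_n$ be any sequence of $\mu$-GDP estimators.

(a) Every subsequential limit law of $n(\check\tau_n-T_n)$ belongs to $\mathcal N_\mu(S)$. Conversely, every law in $\mathcal N_\mu(S)$ is the limit under $P$ for some $\mu$-GDP sequence.

(b) If $\check\tau_n$ is bias-matched, then
$$
\liminf_{n\to\infty}n^2\big\{\mathbb E\|\check\tau_n-\tau_0\|^2-\mathbb E\|T_n-\tau_0\|^2\big\}\ge\Gamma_\mu(S).
$$

(c) Suppose instead that $\check\tau_n$ has finite second moments and $\check\tau_n-\tau_0=\bar\xi_n+o_p(n^{-1/2})$. The nonprivate estimator $\bar\tau_n=\mathbb E(\check\tau_n\mid\text{data})$ has the same bias, and
$$
\liminf_{n\to\infty}n^2\big\{\mathbb E\|\check\tau_n-\tau_0\|^2-\mathbb E\|\bar\tau_n-\tau_0\|^2\big\}\ge v(\mu)\mathcal E(S).
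$$

Part (a) holds at each fixed $P$ and imposes no regularity on the mechanism. Part (b) and (5) identify $\Gamma_\mu(S)$ as the exact cost of privacy at equal bias. If the risk of $T_n$ has an expansion to order $n^{-2}$ and $V\ne0$, the corresponding deficiency is $\Gamma_\mu(S)/\operatorname{tr}V$ observations. Part (c) gives a bound with no condition on the bias.

### 3.4 The optimal noise

Put $\omega=2\pi/\mu$ and

$$
h_\mu(z)=z+\frac{d}{dz}\log\sum_{j\in\mathbb Z}\varphi(z+j\mu).
$$

Thus $h_\mu(Z)=Z-\mathbb E(Z\mid Z\bmod\mu)$.

**Theorem 4 (value of the constant).** Let $S\subset\mathbb R^m$ be compact and symmetric, and suppose it contains a nonzero point.

(a) For every $m\ge1$ and $\mu>0$,
$$
v(\mu)\,\mathcal E(S)\le\Gamma_\mu(S)<\mathcal E(S)/\mu^2 .
$$
For $\mu\le2$, the relative gap satisfies $1-\mu^2v(\mu)\le4.1\,\omega^2e^{-\omega^2}$.

(b) If $m=1$, $\mu\le2$ and $w=\max S$, then
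$$\Gamma_\mu(S)=v(\mu)\,w^2,$$
and the noise $N=(w/\mu)h_\mu(Z)$ is optimal.

(c) If $S$ has nonempty interior, then
$$
\lim_{\mu\to\infty}\frac{-\log\Gamma_\mu(S)}{\mu^2}=c_m:=\begin{cases}1/8,&m\le2,\\ m/(m+2)^2,&m>2.\end{cases}
$$

The gap in (a) is below $1.2\times10^{-15}$ at $\mu=1$ and below $2.1\times10^{-3}$ at $\mu=2$. The Gaussian rule is therefore adequate in practice at these budgets. For large budgets, (c) shows that it loses an exponential factor.

To compare with (1), let $g$ be the identity and let $c_\psi$ bound the score. Then $4c_\psi^2A^{-2}\succeq ss^\top$ for all $s\in S$. The trace of the privacy coefficient in (1) is therefore more than $\mu^2/\mu_\psi^2$ times $\Gamma_\mu(S)$. This factor is about five for the budget allocation used by Anonymous (2026). Their sample split costs a further fixed fraction of the $n$ observations.

## 4 Concluding Remarks

At a fixed budget and equal bias, the cost of GDP is determined by the support of the influence function, and it can be attained without knowing that support.

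We have no closed form for $\Gamma_\mu(S)$ in general when $m\ge2$ or $\mu>2$, and we give no efficient sampler for the optimal rule in those cases. The analysis requires a compact working set and a bounded smooth loss. Corollary 1 is a first-order statement and does not assert higher-order coverage accuracy. We report no numerical experiments.

## References

Anonymous (2026). Differentially private inference for geodesic regression on Riemannian manifolds. Submission to ICLR 2027.

M. Avella-Medina, C. Bradshaw and P.-L. Loh (2023). Differentially private inference via noisy optimization. *Ann. Statist.* 51.

J. Awan and A. Ramasethu (2024). Optimizing noise for $f$-differential privacy via anti-concentration and stochastic dominance. *JMLR* 25.

J. Awan and S. Vadhan (2023). Canonical noise distributions and private hypothesis tests. *Ann. Statist.* 51.

A. Bhaskara, D. Dadush, R. Krishnaswamy and K. Talwar (2012). Unconditional differentially private mechanisms for linear queries. *STOC*.

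Y.-W. Chen, Y. H. Cho and J. Awan (2026). Private confidence regions for M-estimation via exponential mechanism asymptotics. arXiv:2611.38389.

L. Devroye and G. L. Wise (1980). Detection of abnormal behavior via nonparametric estimation of the support. *SIAM J. Appl. Math.* 38.

DLMF. *NIST Digital Library of Mathematical Functions*, §20.5.

J. Dong, A. Roth and W. J. Su (2022). Gaussian differential privacy. *JRSS B* 84.

J. Dong, W. J. Su and L. Zhang (2021). A central limit theorem for differentially private query answering. arXiv:2103.08721.

B. Efron (1975). Defining the curvature of a statistical problem (with applications to second order efficiency). *Ann. Statist.* 3.

P. T. Fletcher (2013). Geodesic regression and the theory of least squares on Riemannian manifolds. *IJCV* 105.

Q. Geng and P. Viswanath (2016). The optimal noise-adding mechanism in differential privacy. *IEEE Trans. Inf. Theory* 62.

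J. L. Hodges and E. L. Lehmann (1970). Deficiency. *Ann. Math. Statist.* 41.

Y. Jiang, X. Chang and Q. Hu (2026). Differentially private inference framework for Riemannian manifold data. arXiv:2605.14762.

A. Kulkarni and C. Soto (2025). Differentially private geodesic regression. arXiv:2504.11304.

A. Nikolov and H. Tang (2023). General Gaussian noise mechanisms and their optimality for unbiased mean estimation. arXiv:2301.13850.

Y. Wei, A. Bienstock and A. Polychroniadou (2026). Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. arXiv:2606.08681.

## A Illustrative Example

Let $\mathcal M$ be a sphere, a hyperbolic space, or a flat space such as log-Euclidean SPD. Suppose that $Y=\mathrm{Exp}_{\gamma_{\theta_0}(X)}(e)$ and that our assumptions hold. Let $e$ have a rotation-invariant law that does not depend on $X$, with $\operatorname{ess\,sup}\|e\|=R$.

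Let $G_x$ be the differential at $\eta_0$ of the fitted response at $x$, which is given by Jacobi fields. The score is $-G_X^\top e$. By symmetry, $A=a\,\mathbb E(G_X^\top G_X)$ for a scalar $a>0$. A scalar function of the fitted response at $x$, with gradient $u\ne0$, therefore has influence function

$$
\xi=a^{-1}\langle\kappa(X),e\rangle,\qquad \kappa(x')=G_{x'}\{\mathbb E(G_X^\top G_X)\}^{-1}G_x^\top u .
$$

For $\mu\le2$, Theorem 4(b) gives

$$
\frac{\Gamma_\mu(S)}{V}=v(\mu)\cdot\frac{4dR^2}{\mathbb E\|e\|^2}\cdot\frac{\operatorname{ess\,sup}\|\kappa(X)\|^2}{\mathbb E\|\kappa(X)\|^2}.
$$

Curvature enters only through the last ratio. For the intercept on $\mathbb R$, with centered predictors and uniform errors, the cost is $12v(\mu)$ observations. This is about twelve at $\mu=1$ and three at $\mu=2$.

## B Technical Proofs

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-c})$ for every $c$. The notation $\widetilde O$ hides deterministic constants and powers of $\log n$.

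For laws on $\mathbb R^m$, it suffices to check (2) for Lipschitz $f$, by approximation in $L^1(P_0+P_1)$. If $N$ has a positive density $p$, put

$$
\mathsf H_s(\lambda)=\int\{p(x-s)-e^\lambda p(x)\}_+\,dx=\mathbb E\Big(1-e^\lambda\frac{p(N+s)}{p(N)}\Big)_+ . \tag{6}
$$

Since $S$ is symmetric, admissibility is equivalent to $\mathsf H_s\le\delta_\mu$ on $[0,\infty)$ for all $s\in S$.

### B.1 Auxiliary lemmas

**Lemma 1 (least squares).** Under Assumptions 1–2, there is a set $\mathcal G_n$ of datasets, containing the sample w.o.p., with the following properties.

(a) On $\mathcal G_n$, we have $\psi_n(\widehat\eta^{ls})=0$. Moreover, $\sup_K|L_n-L|$, $\|H_n(\eta_0)-A\|$ and $\|\widehat\eta^{ls}-\eta_0\|$ are $\widetilde O(n^{-1/2})$.

(b) If $D,D'\in\mathcal G_n$ differ by replacing $w$ with $w'$, then
$$n\{T_n(D')-T_n(D)\}=\xi(w')-\xi(w)+\widetilde O(n^{-1/2}).$$

In addition, with $U_n=\sqrt n(\psi_n(\eta_0),H_n(\eta_0)-A)$, there is a fixed vector $\mathcal Q$ of quadratic forms such that

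$$
T_n-\tau_0=\bar\xi_n+n^{-1}\mathcal Q(U_n)+o_{L^2}(n^{-1}). \tag{7}
$$

*Proof.* Let $\mathcal G_n$ require that all records lie in the support, that $\|U_n\|\le\log n$, and that $\sup_K|L_n-L|\le n^{-1/2}\log n$. This holds w.o.p. by Hoeffding's inequality and an $n^{-1}$-net of $K$.

Put $\Delta=\widehat\eta^{ls}-\eta_0$. Compactness and uniqueness give $\Delta\to0$ uniformly on $\mathcal G_n$. For large $n$, the minimizer is therefore interior, and it lies in a ball about $\eta_0$ on which $H_n\succeq A/2$. Hence $\|\Delta\|\le C\|\psi_n(\eta_0)\|$, which proves (a).

For (b), subtract the two score equations:
$$
\{A+\widetilde O(n^{-1/2})\}\{\widehat\eta^{ls}(D')-\widehat\eta^{ls}(D)\}=-n^{-1}\{\psi(w',\eta_0)-\psi(w,\eta_0)+\widetilde O(n^{-1/2})\}.
$$
Then apply the mean value formula to $g$.

For (7), the third derivative is bounded and continuous, so its expected modulus of continuity tends to zero. Taylor's formula gives
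$$
\Delta=-A^{-1}\big\{\psi_n(\eta_0)+(H_n(\eta_0)-A)\Delta+\tfrac12\nabla^3L(\eta_0)[\Delta,\Delta]\big\}+o_p(n^{-1}).
$$
Substitute $\Delta=-A^{-1}\psi_n(\eta_0)+O_p(n^{-1})$ on the right and expand $g$. This gives (7) in probability. After multiplication by $n$, the remainder is at most $C\|U_n\|^2$ on $\mathcal G_n$ and is $O(n)$ elsewhere. Every moment of $U_n$ is bounded, so the convergence holds in $L^2$. □

**Lemma 2 (stability of the noise problem).** Let $S_n\to S$ in Hausdorff distance, where all sets are compact and symmetric, and let $\mu_n\to\mu>0$.

(a) Weak limits of laws $\nu_n\in\mathcal N_{\mu_n}(S_n)$ belong to $\mathcal N_\mu(S)$.

(b) Every $\nu\in\mathcal N_\mu(S)$ is a weak limit of laws $\nu_j\in\mathcal N_{\mu-t_j}(S+t_j\mathbb B)$ with $t_j>0$. Their second moments converge to that of $\nu$ if it is finite.

(c) The minimum defining $\Gamma_\mu(S)$ is attained, and minimizers have mean zero. Under either rule for $(S_n,\mu_n)$, the variables $\|N\|^2$ are uniformly integrable. Their expectations tend to $\Gamma_\mu(S)$ for the optimal rule and to $\mathcal E(S)/\mu^2$ for the Gaussian rule.

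*Proof.* For (a), take $s_n\in S_n$ with $s_n\to s$, and pass to the limit in (2) for Lipschitz $f$.

For (b), choose a Gaussian law $\nu^*\in\mathcal N_{\mu/2}(S)$. For $0<u<1$, convolve $(1-u)\nu+u\nu^*$ with the density proportional to $e^{-\|x\|/u}$. The resulting law satisfies
$$\mathsf H_s\le(1-u)\delta_\mu+u\delta_{\mu/2}<\delta_\mu\qquad(s\in S).$$
Its log density is $1/u$-Lipschitz. Hence $\mathsf H_s(\lambda)=0$ for $\lambda\ge\|s\|/u$, and $|\mathsf H_s-\mathsf H_{s'}|\le e^{\|s-s'\|/u}-1$. Only a compact range of $\lambda$ matters, and on this range the strict inequality has a positive margin. The law therefore lies in $\mathcal N_{\mu-t}(S+t\mathbb B)$ for some $t>0$. Let $u\to0$.

For (c), bounded second moments imply tightness, so (a) and Fatou's lemma give a minimizer. Translation preserves admissibility, so minimizers are centered. The same compactness argument gives $\liminf\Gamma_{\mu_n}(S_n)\ge\Gamma_\mu(S)$, and (b) gives the matching upper bound.

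Any weak limit of minimizers is admissible, so its second moment is at least $\Gamma_\mu(S)$. Second moments thus converge to that of the limit along every weakly convergent subsequence. This implies uniform integrability.

For the Gaussian rule, it suffices that $\mathcal E$ is continuous. This follows from $(s+e)(s+e)^\top\preceq(1+t)ss^\top+(t+t^2)I$ for $\|e\|\le t$. □

For a distribution function $F$, call $Q(z)=\inf\{x:F(x)\ge\Phi(z)\}$ its *normal quantile function*. The variable $Q(Z)$ has law $F$.

**Lemma 3 (quantile spacing).**

(a) If $F_0$ and $F_1$ are $\mu$-close, then $Q_1(z)\le Q_0(z+\mu)$.

(b) If $q\in L^2(\varphi)$ and $q(z+\mu)-q(z)\ge\Delta\ge0$ almost everywhere, then $\mathrm{Var}\,q(Z)\ge v(\mu)\Delta^2$.

*Proof.* If $x<Q_1(z)$, then $F_1(x)<\Phi(z)$. Closeness gives $F_0(x)<\Phi(z+\mu)$, so $x<Q_0(z+\mu)$. This proves (a).

For (b), let $Z'$ be a conditionally independent copy of $Z$ given $Z\bmod\mu$. Since $Z-Z'\in\mu\mathbb Z$, we have $|q(Z)-q(Z')|\ge(\Delta/\mu)|Z-Z'|$ almost surely. Consequently,
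$$
\mathrm{Var}\,q(Z)\ge\mathbb E\,\mathrm{Var}\{q(Z)\mid Z\bmod\mu\}=\tfrac12\mathbb E\{q(Z)-q(Z')\}^2\ge v(\mu)\Delta^2.\qquad\square
$$

### B.2 Proof of Theorem 1

Steps 1–4 make $b+3$ Gaussian releases, each with budget $\mu/(b+3)$. Given their outputs, replacing a record changes the sum in Step 6 by an element of $\widetilde S$. The final release is therefore $\mu_n$-GDP. The squared budgets sum to $\mu^2/(b+3)+\mu_n^2=\mu^2$. □

### B.3 Proof of Theorem 2 and Corollary 1

**Step 1: the preliminary estimate.** For large $n$, clipping in Steps 1–4 is inactive, since all entries are bounded. These releases have polylogarithmic dimension, so w.o.p. all their noise terms are $\widetilde O(n^{-1})$. Work on this event and on $\mathcal G_n$.

We have $L(\eta^{(0)})-L(\eta_0)=O(1/b)$, so $\eta^{(0)}\to\eta_0$ uniformly. For $\eta$ in a small fixed ball about $\eta_0$, put $e=\eta-\widehat\eta^{ls}$. Then $\psi_n(\eta)=H_n(\eta)e+O(\|e\|^2)$. A released Hessian $\widetilde H$ at $\eta$ has bounded inverse, and

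$$
\|e-\widetilde H^{-1}\psi_n(\eta)\|\le C\|e\|^2+\widetilde O(n^{-1})\|e\|. \tag{8}
$$

Projection onto $K$ does not increase the distance to $\widehat\eta^{ls}$. The Newton errors therefore satisfy $\|e_t\|\le\|e_{t-1}\|/3+\widetilde O(n^{-1})$. After $b$ steps, $\widetilde\eta-\widehat\eta^{ls}=\widetilde O(n^{-1})$. A further use of (8), with Taylor's formula for $g$, gives

$$
g(\widetilde\eta)+\frac1n\sum_i\widetilde\xi(W_i)=T_n+\widetilde O(n^{-2}),\qquad \max_i\|\widetilde\xi(W_i)-\xi(W_i)\|=\widetilde O(n^{-1/2}). \tag{9}
$$

**Step 2: the influence set.** Take a $1/b$-net of $\mathcal I$ with $O(b^m)$ points. By Assumption 3 and Hoeffding's inequality, w.o.p. each net point has a fraction at least $n^{-1/3}/2$ of the $\xi(W_i)$ within distance $1/b$.

The corresponding $\widetilde\xi(W_i)$ lie within $2/b$ of that point and occupy a bounded number of cubes. One of these cubes is retained. Hence $\widetilde{\mathcal I}$ contains $\mathcal I$ and every $\widetilde\xi(W_i)$. Conversely, empty cubes are not retained, so $\widetilde{\mathcal I}\subset\mathcal I+(C/b)\mathbb B$. The projections $\Pi_{\widetilde{\mathcal I}}$ are thus inactive, and $\widetilde S\to S$ uniformly.

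For the variant in Section 2.3, choose $\epsilon_n\ge1/b$ tending to zero so slowly that every $\epsilon_n$-ball centered in $\mathcal I$ has probability at least $1/b$. Compactness of $\mathcal I$ permits this. The same argument, now with $O(b^m)$ cubes per ball, shows that the projections are inactive and $\widetilde{\mathcal I}\to\mathcal I+t\mathbb B$.

**Step 3: moments.** Let $\mathcal F$ be generated by the data and Steps 1–4. Let $\mathcal G\in\mathcal F$ be the overwhelming event used above, and put $R_n=\widehat\tau_n-T_n$. On $\mathcal G$,
$$R_n=N/n+e_1+e_2,$$
where $e_1=\widetilde O(n^{-2})$ is $\mathcal F$-measurable and $e_2$ is the displacement caused by $\Pi_{\mathcal C}$.

On this event, $T_n$ stays a fixed distance from the boundary of $\mathcal C$. Thus $\|e_2\|\le(2\|N\|/n)\mathbf 1\{\|N\|>cn\}$ for some $c>0$. Lemma 2(c) gives, uniformly on $\mathcal G$,
$$
P(e_2\ne0\mid\mathcal F)=O(n^{-2}),\quad \mathbb E(\|e_2\|\mid\mathcal F)=O(n^{-2}),\quad \mathbb E(\|e_2\|^2\mid\mathcal F)=o(n^{-2}).
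$$
Off $\mathcal G$, the difference $R_n$ is bounded and $\mathbb E(\|N\|^2\mid\mathcal F)=O(b^2)$. The claims about $r_n$ and $\operatorname{tr}\Sigma_n$ follow, and so does
$$\mathbb ER_nR_n^\top=\Sigma_n/n^2+o(n^{-2}).$$

Since $\mathbb E(N\mid\mathcal F)=0$, we have $\mathbb E(R_n\mid\mathcal F)=\widetilde O(n^{-2})$ on $\mathcal G$. Therefore
$$\mathbb ER_n=\widetilde O(n^{-2}),\qquad \mathbb E\{R_n(T_n-\tau_0)^\top\}=\widetilde O(n^{-5/2}).$$
These bounds prove (4) and (5).

The likelihood ratios $dP_{n,t}^n/dP^n$ are bounded in $L^2(P^n)$, so $\mathcal G$ is also overwhelming under $P_{n,t}$. Hence $\mathbb E_{P_{n,t}}R_n=\widetilde O(n^{-2})$, which gives (3).

The linear representation and the central limit theorem follow from (7). Finally, $\widetilde A\to A$ and $\widetilde M\to\mathrm{Var}\,\psi(W,\eta_0)$ in probability. Thus $n\widehat V_n\to V$, and Slutsky's theorem gives Corollary 1. □

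### B.4 Proof of Theorem 3

Fix $s_0,s_1\in\mathcal I$ and $\epsilon>0$. The sets $E_a=\{w:\|\xi(w)-s_a\|<\epsilon\}$, $a=0,1$, have positive probability. Draw a sample from $P^n$ and one uniformly random index. Form $D^a$ by replacing the record at that index with an independent draw from $P(\cdot\mid E_a)$.

The datasets $D^0$ and $D^1$ differ in at most one record. The density of $D^a$ relative to $P^n$ is

$$
\Lambda_a=\frac{1}{nP(E_a)}\sum_i\mathbf 1_{E_a}(W_i),\qquad\text{and}\qquad\|\Lambda_a-1\|_{L^2}=O(n^{-1/2}). \tag{10}
$$

**Part (a).** Suppose that $n(\check\tau_n-T_n)\Rightarrow\nu$ along a subsequence. By (10), the same limit holds under each $D^a$. Put
$$Y_a=n\{\check\tau_n(D^a)-T_n(D^0)\}.$$
Given $(D^0,D^1)$, the laws of $Y_0$ and $Y_1$ are $\mu$-close. Inequality (2) is linear, so it also holds unconditionally.

We have $Y_0\Rightarrow\nu$. By Lemma 1(b), $Y_1$ is within $2\epsilon+o_p(1)$ of
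$$n\{\check\tau_n(D^1)-T_n(D^1)\}+s_1-s_0.$$
Apply (2) to a Lipschitz function, and let $n\to\infty$ and then $\epsilon\to0$. This shows that $\nu\in\mathcal N_\mu(S)$.

For the converse, take $\nu_j$ and $t_j$ from Lemma 2(b). Run Algorithm 1 with $\widetilde{\mathcal I}=\mathcal I+(t_j/2)\mathbb B$ and $N\sim\nu_j$. Let $j=j(n)\to\infty$ so slowly that $t_j\ge\max(2/b,\mu-\mu_n)$ for large $n$, and use a constant output for the remaining $n$. The mechanism is $\mu$-GDP, and (9) gives $n(\widehat\tau_n-T_n)=N+o_p(1)$.

**Part (b).** Put $R=\check\tau_n-T_n$ and $\sigma=\|R\|_{L^2}$, which we may assume finite. We first show that the cross term is negligible. For a bounded centered $f$, consider the vector polynomial

$$
M(t)=\mathbb E\Big[R\prod_i\{1+tf(W_i)/\sqrt n\}\Big].
$$

For complex $t$, the Cauchy–Schwarz inequality gives $\|M(t)\|\le\sigma e^{|t|^2Pf^2/2}$. Cauchy's estimates then give $\sup_{[-1,1]}\|M^{(r)}\|\le C_r\sigma$ for every $r$.

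Apply equivalence of norms on polynomials of degree less than $r$ to the Taylor polynomial of $t\mapsto M(ut)$. For $0<u\le1$ and $j\le2<r$, this yields
$$
\|M^{(j)}(0)\|\le C_r'u^{-j}\Big\{\sup_{[-1,1]}\|M\|+u^r\sigma\Big\}.
$$
Take $u=n^{-\delta/4}$ and $r$ large. By (3),
$$M^{(j)}(0)=o(n^{-3/2})+O(\sigma/n),\qquad j=0,1,2.$$

Let $U=n^{-1/2}\sum_if(W_i)$. Then
$$M(0)=\mathbb ER,\qquad M'(0)=\mathbb E(RU),\qquad M''(0)=\mathbb E\Big[R\Big\{U^2-\frac1n\sum_if^2(W_i)\Big\}\Big].$$
The last average equals $Pf^2+O_{L^2}(n^{-1/2})$. It follows that $\mathbb E(RU^2)=o(n^{-3/2})+O(\sigma n^{-1/2})$.

The coordinates of $\sqrt n\,\bar\xi_n$ have the form $U$. By polarization, those of $\mathcal Q(U_n)$ are fixed linear combinations of terms $U^2$. Hence (7) gives
$$\mathbb E\{R^\top(T_n-\tau_0)\}=o(n^{-2})+o(\sigma/n).$$
The excess risk is therefore $(1+o(1))\sigma^2+o(n^{-2})$.

Along any subsequence on which $n\sigma$ is bounded, $nR$ is tight. Part (a) and Fatou's lemma give $\liminf n^2\sigma^2\ge\Gamma_\mu(S)$.

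**Part (c).** The risk difference equals $\operatorname{tr}\mathbb E\,\mathrm{Cov}(\check\tau_n\mid\text{data})$. If the limit inferior is finite, pass to a subsequence attaining it on which $n^2\mathbb E\,\mathrm{Cov}(\check\tau_n\mid\text{data})\to\Sigma$. It suffices to prove
$$u^\top\Sigma u\ge v(\mu)\{u^\top(s_1-s_0)\}^2$$
whenever $u^\top(s_1-s_0)>0$. In this case $u^\top Vu>0$.

Let $Y$ be the projection of $nu^\top(\check\tau_n-\tau_0)$ onto $[-r\sqrt n,r\sqrt n]$, for fixed $r$. This projection preserves GDP and does not increase conditional variance. Given a dataset $D$, let $Y$ have mean $M(D)$ and normal quantile function $M(D)+q_D$. Then
$$\mathbb E\|q_D\|_{L^2(\varphi)}^2\le u^\top\Sigma u+o(1).$$
Apply Lemma 3(a) to $D^0,D^1$ and take expectations:

$$
\mathbb E\{Y(\Lambda_1-\Lambda_0)\}\le q^0_n(z+\mu)-q^1_n(z),\qquad q_n^a=\mathbb E(\Lambda_aq_D). \tag{11}
$$

By (10) and Cauchy–Schwarz, $\|q_n^a-\mathbb Eq_D\|_{L^2(\varphi)}\to0$. Along a further subsequence, both $q^a_n$ converge weakly to the same $q$, with $\|q\|^2_{L^2(\varphi)}\le u^\top\Sigma u$.

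The variable $Y/\sqrt n$ is bounded, and $\sqrt n(\Lambda_1-\Lambda_0)$ is bounded in $L^2$. The joint central limit theorem and Gaussian integration by parts show that the left side of (11) tends to
$$
\Delta=P\big(|Z|\sqrt{u^\top Vu}<r\big)\;u^\top\{\mathbb E(\xi\mid E_1)-\mathbb E(\xi\mid E_0)\},
$$
which is positive for small $\epsilon$.

Integrating (11) against nonnegative continuous functions of compact support gives $q(z+\mu)-q(z)\ge\Delta$ almost everywhere. Lemma 3(b) yields $u^\top\Sigma u\ge v(\mu)\Delta^2$. Let $r\to\infty$ and $\epsilon\to0$. □

### B.5 Proof of Theorem 4

**Step 1: the lower bound in (a).** Let $N$ be admissible with finite second moment, and let $s\in S$. Apply Lemma 3 to $u^\top N$ and $u^\top(N+s)$, choosing the sign of $u$ so that $u^\top s\ge0$. This gives $\mathrm{Cov}(N)\succeq v(\mu)ss^\top$. Hence $\Gamma_\mu(S)\ge v(\mu)\mathcal E(S)$.

**Step 2: part (b) and the gap.** Let $\mu\le2$, and write $h=h_\mu$ and $q=e^{-\omega^2/2}$. Then $\omega\ge\pi$ and $q<0.0072$. Poisson summation and the series for the logarithmic derivative of Jacobi's $\theta_3$ (DLMF, §20.5) give

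$$
h(z)=z+2\omega\sum_{j\ge1}\frac{(-1)^jq^j}{1-q^{2j}}\sin(j\omega z).
$$

It follows that
$$1-\mu^2v(\mu)=\mathbb E\{h(Z)-Z\}^2\le\Big\{\frac{2\omega q}{(1-q)(1-q^2)}\Big\}^2\le4.1\,\omega^2e^{-\omega^2}.$$

Write $h'(z)=1+\sum_j(-1)^ja_j\cos(j\omega z)$, with $a_j=2\omega^2jq^j/(1-q^{2j})$. Then
$$\beta:=\sum_jja_j\le\frac{2\omega^2q}{(1-q)^4}\le2.06\,\omega^2q.$$
Both $\omega^2q$ and $\omega^4q$ decrease for $\omega\ge\pi$. Evaluating at $\omega=\pi$ gives $\beta\le0.15$ and $\beta/\mu^2\le0.0375$. In particular, $h'\ge0.85$.

For $0\le x\le1$, we have $|\sin(j\pi x)|\le j\sin(\pi x)\le4jx(1-x)$. Thus, for $0\le t\le\mu$,

$$
|\log h'(z+t)-\log h'(z)|\le\frac{8\beta}{0.85\,\mu^2}\,t(\mu-t)\le\frac{t(\mu-t)}2. \tag{12}
$$

The density of $h(Z)$ satisfies $p(h(z))=\varphi(z)/h'(z)$. Fix $s\in[0,\mu]$. Since $h$ increases and $h(z+\mu)=h(z)+\mu$, we can write $h(z)+s=h(z+t)$ with $t=t(z)\in[0,\mu]$. By (12),
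$$
\log\frac{p(h(z))}{p(h(z)+s)}\le tz+\frac{t^2}2+\frac{t(\mu-t)}2=t\Big(z+\frac\mu2\Big)\le\mu\Big(z+\frac\mu2\Big)_+ .
$$
For $\lambda\ge0$, formula (6) now gives
$$\mathsf H_s(\lambda)\le\mathbb E\big(1-e^{\lambda-\mu Z-\mu^2/2}\big)_+=\delta_\mu(\lambda).$$
Negative shifts follow because $h$ is odd. Therefore $(w/\mu)h(Z)$ is admissible for $[-w,w]$. Its variance is $v(\mu)w^2$, which matches Step 1.

**Step 3: the strict inequality in (a).** We construct a centered law in $\mathcal N_\mu(\mathbb B)$ with covariance $cI$, where $c<\mu^{-2}$. This suffices: if $\Sigma$ attains $\mathcal E(S)$, then $S\subset\Sigma^{1/2}\mathbb B$, and we may multiply the noise by $\Sigma^{1/2}$.

Put $\kappa=\mathbb E\{Z\sin(\omega Z)\}=\omega e^{-\omega^2/2}$. Multiplying $\sin(\omega t)$ by a sufficiently dilated even cutoff gives an odd function $\zeta\in C_c^\infty(\mathbb R)$ with

$$
\mathbb E\{Z\zeta(Z)\}\ge\kappa/2,\qquad \sup_t|\zeta(t)-\zeta(t-\mu)|\le\kappa\mu/8. \tag{13}
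$$

There is a radial $f\in C_c^\infty(\mathbb R^m)$ whose one-dimensional marginal is the even function $(\zeta\varphi)'$. Indeed, the classical inversion $F(r)\mapsto-F'(r)/(2\pi r)$ preserves even $C_c^\infty$ functions and undoes integration over two coordinates. Iterating it handles odd $m$. For even $m$, integrate out one coordinate from dimension $m+1$.

Let $\varphi_m$ be the standard Gaussian density on $\mathbb R^m$, and put $p=\varphi_m+\epsilon f$. For small $\epsilon>0$, this is a radial probability density with $p\ge\varphi_m/2$. Its coordinate variance is $1-2\epsilon\mathbb E\{Z\zeta(Z)\}\le1-\epsilon\kappa$. We claim that $\mathsf H_s\le\delta_\mu$ whenever
$$a:=\|s\|\le\mu(1-\epsilon\kappa/4).$$
Take $s$ along the first axis, and write
$$p(x-s)-e^\lambda p(x)=G_0(x)+\epsilon G_1(x),$$
where $G_0$ is the Gaussian term. The function $G_1$ vanishes outside a fixed compact set $E$.

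There is a constant $\lambda_0$, independent of small $\epsilon$, such that $G_0$ and $G_0+\epsilon G_1$ are both negative on $E$ for $\lambda\ge\lambda_0$. For these $\lambda$, we have $\mathsf H_s=\delta_a\le\delta_\mu$. If $\lambda\le\lambda_0$ and $a\le\mu/2$, then $\mathsf H_s\le\delta_{\mu/2}+O(\epsilon)<\delta_\mu$.

It remains to treat $\lambda\le\lambda_0$ and $a\ge\mu/2$. Here $G_0>0$ exactly when $x_1>t:=\lambda/a+a/2$, and $|G_0|\ge c'|x_1-t|$ on $E$, uniformly in $(a,\lambda)$. The perturbation changes the sign only on a slab of width $O(\epsilon)$ in $E$, where the integrand is $O(\epsilon)$. Using $e^\lambda\varphi(t)=\varphi(t-a)$, we obtain
$$
\mathsf H_s(\lambda)=\delta_a(\lambda)+\epsilon\varphi(t-a)\{\zeta(t)-\zeta(t-a)\}+O(\epsilon^2).
$$
Also, $\partial_a\delta_a(\lambda)=\varphi(t-a)$ is bounded away from zero on this compact range. Hence $\mathsf H_s(\lambda)=\delta_{a'}(\lambda)$ with $a'=a+\epsilon\{\zeta(t)-\zeta(t-a)\}+O(\epsilon^2)$. By (13),
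$$
a'\le\mu-(\mu-a)(1-\epsilon\|\zeta'\|_\infty)+\frac{\epsilon\kappa\mu}8+O(\epsilon^2)\le\mu-\frac{\epsilon\kappa\mu}8+O(\epsilon^2)<\mu .
$$
This proves the claim. Dividing the noise by $\mu(1-\epsilon\kappa/4)$ gives
$$c\le\frac{1-\epsilon\kappa}{\mu^2(1-\epsilon\kappa/4)^2}<\mu^{-2}.$$

**Step 4: the lower bound on $\Gamma_\mu$ in (c).** From here on, constants depend only on $m$ and $S$. Let $N$ be optimal and write $\mathbb E\|N\|^2=e^{-a}$. By (a), $a\to\infty$ as $\mu\to\infty$.

Since $S$ has an interior point, there is $t_0>0$ with the following property. For $t\le t_0$, there are at least $ct^{-m}$ disjoint balls of radius $t$ that are centered in $S$ and lie outside $t_0\mathbb B$. By Chebyshev's inequality, one such ball $s+t\mathbb B$ has probability at most $Ce^{-a}t^m$ under $N$. Under $N+s$, its probability is at least $1-e^{-a}t^{-2}$. Therefore
$$
\Phi^{-1}(1-e^{-a}t^{-2})-\Phi^{-1}(Ce^{-a}t^m)\le\mu .
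$$
Put $m'=\max(m,2)$ and $t=t_0e^{-a(m'-2)/(2m')}$. Since $-\Phi^{-1}(e^{-x})\sim\sqrt{2x}$, we obtain
$$(1+o(1))\big(\sqrt{4a/m'}+\sqrt{m'a}\big)\le\mu.$$
Thus $a\le(c_m+o(1))\mu^2$.

**Step 5: the upper bound on $\Gamma_\mu$ in (c).** Rescaling changes $\Gamma_\mu$ by a constant factor, so assume $S\subset\mathbb B$. For a large $a$ to be chosen, put $r=e^{-a/2}$ and take
$$
p(x)\propto(r+\|x\|)^{-m-2}e^{-\|x\|}.
$$
The normalizing factor is of order $r^2$. Radial integration gives $\mathbb E\|N\|^2\le Cae^{-a}$ and
$$P(r+\|N\|\ge t)\ge c\min(1,r^2/t^2)\qquad(0<t\le1).$$
For $\|s\|\le1$, there is also a constant $c_0\in(0,1]$ such that
$$p(x+s)/p(x)\ge c_0\min(1,r+\|x\|)^{m+2}.$$

By (6), $\mathsf H_s(\lambda)=0$ for $\lambda\ge\lambda_*:=(m+2)a/2-\log c_0$. For $0\le\lambda\le\lambda_*$, take $t=e^{-\lambda/(m+2)}$ in the tail bound. This gives

$$
1-\mathsf H_s(\lambda)=\mathbb E\min\Big\{1,e^\lambda\frac{p(N+s)}{p(N)}\Big\}\ge c'\exp\Big(-a+\frac{2\lambda}{m+2}\Big), \tag{14}
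$$

where $c'>0$ does not depend on $a$.

Choose $a=c_m\mu^2+\log c'$. Since $(m+2)c_m<1$, we have $\lambda_*\le\mu^2/2$ for large $\mu$. Write $\lambda=\mu^2(1/2-y)$ with $0\le y\le1/2$. The bound $\Phi(-x)\le e^{-x^2/2}/2$ for $x\ge0$ gives $1-\delta_\mu(\lambda)\le e^{-\mu^2y^2/2}$. Moreover,
$$
\min_{0\le y\le1/2}\Big\{\frac{y^2}2+\frac{1-2y}{m+2}\Big\}=c_m .
$$
The right side of (14) is therefore at least $1-\delta_\mu(\lambda)$. The noise is admissible, so $\Gamma_\mu(S)\le C\mu^2e^{-c_m\mu^2}$. Together with Step 4, this proves (c). □
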